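\documentclass[aps,onecolumn,groupedaddress]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A short proof of the delay-time law of Lorentzian cavities at the spectrum edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Abbout's results on the time delay matrix
$Q=-iS^\dagger\partial S/\partial E$ of a chaotic cavity with $N$ sites and $M$
one-dimensional leads, whose Hamiltonian is Lorentzian with the center and width
that make $S$ circular. For $\beta=1,2,4$ and every energy inside the band, $Q$
is the time delay matrix of a minimal cavity ($N=M$) plus a positive semidefinite
remainder. The mean trace of the remainder is exactly $2\pi(1-M/N)\rho_F$, where
$\rho_F$ is the level density at the Fermi energy. This yields the joint law of
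the proper delay times for $N=M$ and, at fixed $M$, its universality in
distribution as $\rho_F\to0$. Beyond the standard description of the circular
ensembles, the proof needs one pair of linear equations, an invariance argument
and a telescoping sum.
\end{abstract}
\maketitle

The energy derivative of a scattering phase measures how long a wave packet is
held by a scatterer \cite{Wigner}. With $M$ channels this role is played by
Smith's matrix $Q=-iS^\dagger\partial S/\partial E$ \cite{Smith}, whose
eigenvalues $\tau_j$ are the \textit{proper delay times} (we set $\hbar=1$). For
chaotic cavities their statistics were found in stages. The one-channel problem
was solved in Ref.~\cite{GMB} and the partial delay times were treated in
Ref.~\cite{FS}. Brouwer, Frahm and Beenakker \cite{BFB} then obtained the joint
law of the rates $\gamma_j=1/\tau_j$,
\begin{equation}
P(\{\gamma_j\})\propto\prod_{i<j}|\gamma_i-\gamma_j|^\beta
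\prod_k\gamma_k^{\beta M/2}e^{-\pi\beta\gamma_k/\Delta},
\end{equation}
with $\beta$ the Dyson index and $\Delta$ the mean level spacing. It holds for a
large Hamiltonian probed in the bulk of its spectrum.

Abbout \cite{Abbout} found a different law, Eq.~(\ref{law}) below, for the
\textit{minimal} cavity, which has as many sites as leads. He argued that it
governs every finite cavity at the spectrum edge. The case $\beta=1$, $M=2$ was
treated by Abbout, Fleury, Pichard and Muttalib \cite{AFPM}. Both papers first
decimate the cavity to an energy-dependent $M\times M$ Hamiltonian. They identify
its law through Brouwer's results that inverses and principal submatrices of
Lorentzian matrices are Lorentzian \cite{Brouwer}, the second of which is proved
by integrating out one row and column at a time. Finally they approximate or
neglect the energy derivative of this Hamiltonian, without an error estimate.

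The proof given here needs none of these three steps. For $N=M$ it is a
shortened form of the known calculation. The main gain is for $N>M$, where an
exact identity replaces the approximation. Its ingredients have earlier sources.
Writing $Q$ as the norm of the inner wave function plus a boundary term goes back
to Smith \cite{Smith} (see also \cite{Texier}). Closing some channels of a
circular matrix is the stub construction of Ref.~\cite{BB}, and the invariance
argument is the one Neretin gives for the compact classical groups
\cite{Neretin}. The telescoping sum is the mechanism behind the mean return time
of unitary dynamics \cite{GVWW,BGVW}. We prove each of these in the form needed.

\medskip
\textbf{The model and the result}:
Let $1\le M\le N$, and let $J=\binom{1}{0}$ be the $N\times M$ matrix that selects
the sites in contact with the leads. Block indices $1$ and $2$ refer to these
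sites and to the $N-M$ inner ones. For leads with unit hopping and $|E|<2$, put
\begin{equation}
\Gamma=\sqrt{4-E^2},\qquad \Sigma=q+\tfrac12(E-i\Gamma),\qquad z=E-\Sigma .
\end{equation}
Here $\Sigma$ is the self-energy. The real constant $q$ vanishes for uniform
leads, and $q\ne0$ describes the stumps of Ref.~\cite{Abbout}. The scattering
matrix is
\begin{equation}
S=1-i\Gamma J^\dagger K^{-1}J,\qquad K=E-H-\Sigma JJ^\dagger ,\label{S}
\end{equation}
which is Eq.~(2) of Ref.~\cite{Abbout} in resolvent form. (For $q=0$, the
decimated matrix used there is $\Sigma^2S$. This change of reference plane only
adds the constant $2/\Gamma$ to $Q$.) The Hermitian matrix $H$ is real, complex
or quaternion for $\beta=1,2,4$, with the Lorentzian density of center $\re z$
and width $\Gamma/2$,
\begin{equation}
P(H)\propto|\det(z-H)|^{-(\beta N+2-\beta)} .\label{Lor}
\end{equation}
The energy in Eq.~(\ref{Lor}) is the Fermi energy. A prime denotes $\partial_E$
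at that energy, with $H$ and $q$ held fixed. For $\beta=4$ we use complex matrices
of twice the stated size, and Kramers pairs count once in traces, determinants
and lists of eigenvalues. We write $\re X=(X+X^\dagger)/2$ and
$\im X=(X-X^\dagger)/2i$, and define
\begin{equation}
\alpha=\frac4{\Gamma^2},\qquad e^{i\theta}=\frac{\Gamma-iE}2,\qquad
Q_0=\frac1\Gamma-\frac\alpha2\re(e^{i\theta}S),\qquad
\varepsilon=\frac{(N-M)\Gamma}{|\Sigma|^2}.
\end{equation}

\medskip
\noindent\textbf{Theorem.}
\textit{Consider the model (\ref{S}), (\ref{Lor}) with $\beta\in\{1,2,4\}$,
$|E|<2$ and $q$ real.}

\textit{(i) If $N=M$, then $S$ is circular and $Q=Q_0$. The unordered proper delay
times lie between $a=1/\Gamma-\alpha/2$ and $b=1/\Gamma+\alpha/2$, with density}
\begin{equation}
P(\{\tau_j\})\propto\sum_{s_1,\dots,s_M=\pm1}
\frac{\prod_{i<j}|s_if(\tau_i,\tau_j)-s_jf(\tau_j,\tau_i)|^\beta}
{\prod_jf(\tau_j,\tau_j)},\qquad f(x,y)=\sqrt{(b-x)(y-a)}.\label{law}
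\end{equation}
\textit{The eigenvectors of $Q$ are uniformly distributed and independent of the
$\tau_j$.}

\textit{(ii) For every $N\ge M$ the matrix $S$ is circular, so that $(S,Q_0)$ is
distributed as $(S,Q)$ in the minimal cavity. Moreover $Q-Q_0\ge0$. If $\tau_j$
and $\tau_j^0$ are the eigenvalues of $Q$ and $Q_0$ in increasing order, then}
\begin{equation}
\Big\langle\sum_j|\tau_j-\tau_j^0|\Big\rangle
=\langle\Tr(Q-Q_0)\rangle=\varepsilon .\label{error}
\end{equation}

\textit{(iii) Fix $\beta$ and $M$. Let $E$ tend to a point of $[-2,2]$, and let $N$
and $q$ vary so that $\varepsilon/\alpha\to0$. Then $(S,S'/\alpha)$ converges in
distribution, to the same limit as for the minimal cavity.}

\medskip
Part (iii) contains both edge limits of Ref.~\cite{Abbout}. For fixed $N$ one has
$\varepsilon\to0$ when $q=0$ and $E\to\pm2$, and also when $E$ is fixed and
$|q|\to\infty$. Note that $\alpha\ge1$.

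We take two textbook facts from Refs.~\cite{Dyson,Mehta}.

(A) The circular ensemble is the unique probability law on symmetric, arbitrary or
self-dual unitary matrices ($\beta=1,2,4$) that is invariant under
$U\mapsto VUV^\sharp$ for all unitary $V$. Here $V^\sharp$ is the transpose of
$V$, the identity, or the dual of $V$, respectively. In particular the law is
invariant under $U\mapsto e^{i\chi}U$.

(B) Flat measure on the matrices $H$ gives the eigenvalues the weight
$\prod_{i<j}|h_i-h_j|^\beta$. The circular ensemble gives the eigenphases the
weight $\prod_{i<j}|\sin\frac12(\varphi_i-\varphi_j)|^\beta$. In both cases the
eigenvectors are independent of the eigenvalues and uniform on the orthogonal,
unitary or symplectic group.

By (B), almost surely no eigenvector of $H$ vanishes on all the contact sites. We
assume this from now on. Then $K$ is invertible: $K\psi=0$ gives
$0=\im(\psi^\dagger K\psi)=\frac\Gamma2|J^\dagger\psi|^2$, and hence
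$H\psi=E\psi$ with $J^\dagger\psi=0$.

\medskip
\textbf{The time delay matrix and the minimal cavity}:
Let $\Psi=K^{-1}J=\binom{\Psi_1}{\Psi_2}$, so that $S=1-i\Gamma\Psi_1$. Since
$K^\dagger=K-i\Gamma JJ^\dagger$, we have the pair of equations
\begin{equation}
K\Psi=J,\qquad K^\dagger\Psi=JS .\label{pair}
\end{equation}
The second says $S^\dagger J^\dagger K^{-1}=\Psi^\dagger$. In particular
$S^\dagger\Psi_1=\Psi_1^\dagger$, so
$S^\dagger S=S^\dagger-i\Gamma\Psi_1^\dagger=1$ and $Q$ is Hermitian.
Differentiating Eq.~(\ref{S}), with $K'=z'\oplus1$, gives
\[
Q=-iS^\dagger\big(-i\Gamma'\Psi_1+i\Gamma J^\dagger K^{-1}K'\Psi\big)
=-\Gamma'\Psi_1^\dagger+\Gamma z'\,\Psi_1^\dagger\Psi_1
+\Gamma\,\Psi_2^\dagger\Psi_2 .
\]
Take the Hermitian part, using $\re z'=\frac12$, $\Psi_1=i(S-1)/\Gamma$ and
$1+i\Gamma'=2e^{i\theta}/\Gamma$:
\begin{equation}
Q=\frac{1-\re S+\Gamma'\im S}{\Gamma}+\Gamma\,\Psi_2^\dagger\Psi_2
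=Q_0+\Gamma\,\Psi_2^\dagger\Psi_2 .\label{split}
\end{equation}

Next consider the $N\times N$ Cayley transform
\begin{equation}
U=r\,\frac{\bar z-H}{z-H},\qquad r=\Sigma/\bar\Sigma .
\end{equation}
It is circular \cite{Brouwer}, as one checks directly. Write the eigenvalues of
$H$ as $h_j=\re z+\frac\Gamma2\cot\frac{\phi_j}2$ with $0<\phi_j<2\pi$. Those of
$U$ are then $re^{i\phi_j}$, with the same eigenvectors. With
$\sigma_j=\sin\frac{\phi_j}2$,
\[
|z-h_j|\propto\sigma_j^{-1},\qquad
|h_i-h_j|\propto\frac{|\sin\frac12(\phi_i-\phi_j)|}{\sigma_i\sigma_j},\qquad
|dh_j|\propto\sigma_j^{-2}d\phi_j .
\]
The total power of $\sigma_j$ in the eigenvalue density is
$(\beta N+2-\beta)-\beta(N-1)-2=0$, so (B) applies.

Now let $N=M$. There are no inner sites, so $Q=Q_0$, and $S=U/r$ is circular. So
is $e^{i\theta}S$, whose eigenphases we call $\varphi_j\in(-\pi,\pi)$. The matrix
$Q_0$ has the same eigenvectors, and its eigenvalues satisfy
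\begin{equation}
\tau_j-a=\alpha\sin^2\frac{\varphi_j}2,\qquad
b-\tau_j=\alpha\cos^2\frac{\varphi_j}2 .\label{fold}
\end{equation}
Each $\tau_j$ has two preimages, labelled by $s_j=\operatorname{sign}\varphi_j$.
The subtraction formula for the sine gives
\[
\alpha\Big|\sin\frac{\varphi_i-\varphi_j}2\Big|
=|s_if(\tau_i,\tau_j)-s_jf(\tau_j,\tau_i)|,\qquad
\Big|\frac{d\tau_j}{d\varphi_j}\Big|=f(\tau_j,\tau_j).
\]
Summing the circular weight over the preimages gives Eq.~(\ref{law}). This proves
(i).

\medskip
\textbf{Larger cavities and the spectrum edge}:
Put $B=-\Sigma\Psi_2$. Since $z-H=K-\Sigma(1-JJ^\dagger)$, Eqs.~(\ref{pair}) read
$(z-H)\Psi=\binom{1}{B}$ and $(\bar z-H)\Psi=\binom{S}{B/r}$. Therefore
\begin{equation}
U\binom{1}{B}=\binom{rS}{B}.\label{key}
\end{equation}
The block $A=U_{22}$ is a contraction. If $Av=\lambda v$ with $|\lambda|=1$ and
$v\neq0$, unitarity would make $\binom0v$ an eigenvector of $U$, hence of $H$,
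which we excluded. So $A$ has spectral radius less than one, and Eq.~(\ref{key})
gives
\begin{equation}
B=\sum_{n\ge0}A^nU_{21},\qquad rS=U_{11}+U_{12}(1-A)^{-1}U_{21}.\label{series}
\end{equation}
We use two invariances of the law of $U$.

First, replacing $U$ by $(V\oplus1)U(V^\sharp\oplus1)$ replaces $rS$ by
$V(rS)V^\sharp$. The unitary matrix $rS$ is symmetric or self-dual whenever $U$
is. By (A) it is circular, and so is $S$.

Second, replacing $U$ by $e^{i\chi}U$ multiplies the $n$th term of $B$ by
$e^{i(n+1)\chi}$. Average $BB^\dagger$ over $\chi$ at fixed $U$. The series
converges uniformly in $\chi$, the cross terms vanish, and
$U_{21}U_{21}^\dagger=1-AA^\dagger$. What remains is
\begin{equation}
\sum_{n\ge0}A^n(1-AA^\dagger)A^{\dagger n}=1_{N-M}.
\end{equation}
As $\Tr BB^\dagger\ge0$, we may average over $U$ afterwards, and
$\langle\Tr B^\dagger B\rangle=N-M$.

By Eq.~(\ref{split}), $Q-Q_0=\Gamma|\Sigma|^{-2}B^\dagger B$. This matrix is
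positive semidefinite and has mean trace $\varepsilon$. The min-max principle
gives $\tau_j\ge\tau_j^0$, so $\sum_j|\tau_j-\tau_j^0|=\Tr(Q-Q_0)$. This proves
(ii).

For (iii), note that $S'-iSQ_0=iS(Q-Q_0)$ has mean trace norm $\varepsilon$. Hence
$S'/\alpha-iSQ_0/\alpha\to0$ in probability. The law of $S$ is fixed, and
$Q_0/\alpha=\frac\Gamma4-\frac12\re(e^{i\theta}S)$ depends on the parameters only
through $E$, continuously on $[-2,2]$. Thus $(S,S'/\alpha)$ has the same limit as
$(S,iSQ_0/\alpha)$, which is the minimal cavity. The theorem is proved.
\hfill$\square$

\medskip
Two comments are in order. First, every observable of $(S,S'/\alpha)$ that is
continuous almost everywhere for the limit law inherits the convergence. This
includes $\tau_j/\alpha$ and $\Tr Q/\alpha$.

Second, the error is a level density. Each $\phi_j$ is uniform, so the mean
density of eigenvalues of $H$ at $h$ is $N\Gamma/(2\pi|z-h|^2)$. Its value at
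$h=E$ is $\rho_F=N\Gamma/(2\pi|\Sigma|^2)$, whence
\begin{equation}
\varepsilon=2\pi\Big(1-\frac MN\Big)\rho_F .
\end{equation}
The minimal cavity therefore takes over whenever $\rho_F\to0$, whether because of
the band edge or of the stumps, and even if $N$ grows. For $q=0$ one has
$\varepsilon/\alpha=(N-M)\Gamma^3/4$. For large $N$ this is proportional to the
crossover parameter studied numerically in Ref.~\cite{AFPM}.

\medskip
\textbf{The Wigner time and the case of two modes}:
The other formulas of Ref.~\cite{Abbout} follow from Eq.~(\ref{fold}). The mean
density of delay times, and the mean and variance of the Wigner time
$\tau_w=\Tr Q$, are obtained in the appendices. Here we treat $N=M=2$.

Write $\varphi_{1,2}=u\pm v$. This is a two-to-one covering of the torus with
constant Jacobian. We may thus take $u$ and $v$ independent on the circle, with
$u$ uniform and $v$ of density proportional to $|\sin v|^\beta$. Then
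\[
x\equiv\frac{\tau_w-2/\Gamma}{\alpha}=-\cos u\cos v .
\]
The variable $y=|\cos v|$ has density proportional to $(1-y^2)^{(\beta-1)/2}$.
Given $y$, the density of $x$ is $1/(\pi\sqrt{y^2-x^2})$ on $|x|<y$. So for
$0<|x|<1$,
\begin{equation}
P(x)\propto\int_{|x|}^1\frac{(1-y^2)^{(\beta-1)/2}}{\sqrt{y^2-x^2}}\,dy
\propto(1-x^2)^{\beta/2}\,
{}_2F_1\Big(\frac12,\frac{1+\beta}2;\frac{2+\beta}2;1-x^2\Big).
\end{equation}
In the last step, the substitution $1-y^2=(1-x^2)t$ produces Euler's integral for
${}_2F_1$. By (iii), this is also the limit law of $x$ for $N>M=2$ when
$\varepsilon/\alpha\to0$.

\medskip
In summary, the inner sites of a Lorentzian cavity add to $Q$ a positive
semidefinite term of mean trace $\varepsilon$, and edge universality follows from
this one fact. It is a statement about distributions. It does not extend to all
moments, as the example in Appendix~\ref{variance} shows.

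\appendix
\section{Mean density of delay times}
Let $N=M$. By phase invariance, each of the unordered $\varphi_j$ is uniform.
Equation~(\ref{fold}) is two-to-one with slope $f(\tau,\tau)$, so for every
$\beta$
\begin{equation}
\sum_j\langle\delta(\tau-\tau_j)\rangle=\frac{M}{\pi\sqrt{(b-\tau)(\tau-a)}},
\qquad a<\tau<b .
\end{equation}
For $M=1$ this is the law of $\tau_w$.

\section{Average of the Wigner time}
Phase invariance gives $\langle S\rangle=0$, hence $\langle Q_0\rangle=1/\Gamma$.
By Eq.~(\ref{error}), for every $N\ge M$,
\begin{equation}
\langle\tau_w\rangle=\frac M\Gamma+\frac{(N-M)\Gamma}{|\Sigma|^2}.
\end{equation}

\section{Variance of the Wigner time}\label{variance}
Let $N=M$ and $t=\sum_je^{i\varphi_j}$. Then
$\tau_w-M/\Gamma=-\frac\alpha2\re t$, and $\langle t^2\rangle=0$ by phase
invariance. The variance is therefore $\frac{\alpha^2}8\langle|t|^2\rangle$. The
last average is known (see, e.g., \cite{Haake}), and the usual integration by
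parts gives it for the three classes at once. Let $w$ be the circular weight in
(B). Since
$(e^{i\varphi_j}-e^{i\varphi_k})\cot\frac12(\varphi_j-\varphi_k)
=i(e^{i\varphi_j}+e^{i\varphi_k})$,
\[
\sum_j\partial_{\varphi_j}\big(e^{i\varphi_j}\,\bar t\,w\big)
=i\Big[|t|^2-M+\frac\beta2(M-1)|t|^2\Big]w .
\]
The left side integrates to zero over the torus, so
\begin{equation}
\langle\delta\tau_w^2\rangle=\frac{\alpha^2}8\,\frac{2M}{\beta M+2-\beta}.
\end{equation}

For $N>M$ this formula need not hold even approximately. Take $\beta=2$, $N=2$,
$M=1$. Then $A=\sqrt p\,e^{i\chi}$, with $p$ uniform on $[0,1]$ and $\chi$ an
independent uniform phase. Equation~(\ref{series}) gives $|B|^2=(1-p)/|1-A|^2$,
so
\[
\langle|B|^4\rangle=\int_0^1\frac{1+p}{1-p}\,dp=\infty .
\]
As $Q_0$ is bounded, $\tau_w$ has infinite variance at every energy, however close
to the edge.

\end{document}
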